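# A short proof of the Luu–Oettli optimality conditions for a minimax

Claude

*Autonomous unpublished manuscript*

**Abstract:** The higher-order necessary optimality condition of Luu and Oettli, for a nonsmooth minimax problem with compact index sets, is given a short proof. The proof uses their uniform bound on difference quotients, their normalization at the zero direction, upper semicontinuity and a constraint qualification. Two further hypotheses of the original theorem are not needed.

## 1. Introduction

Let $X$ be a normed space, $C\subset X$ a nonempty set, and $Q$, $B$ compact topological spaces. Given functions $f_\alpha,g_\beta:X\to[-\infty,+\infty]$ for $\alpha\in Q$ and $\beta\in B$, we study the problem

$$
\text{minimize } F(x):=\sup_{\alpha\in Q}f_\alpha(x)\quad\text{subject to}\quad \sup_{\beta\in B}g_\beta(x)\le 0,\quad x\in C. \tag{P}
$$

Luu and Oettli obtained first-order necessary conditions in the absence of the constraints $g_\beta$ in [3], and a necessary condition of arbitrary order for (P) in [4, Theorem 2.4]. For differentiable data, first- and second-order conditions are treated by Dolgopolik [2].

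The difficulty in the theorem of [4] lies in the inactive indices, for which the generalized derivatives in a descent direction may equal $+\infty$. The proof in [4] constructs neighborhoods of the active index sets and uses two additional hypotheses to find a new, short direction that suits all indices. It then estimates the constraints and the objective in turn.

Our purpose is to remove this construction. The identity

$$
x_0+t_nd_n=x_0+\sqrt{t_n}\,\bigl(\sqrt{t_n}\,d_n\bigr)
$$

shows that a sequence approaching $x_0$ in a direction $d$ also approaches it in the direction $0$. All the generalized derivatives vanish in the direction $0$, and this controls the inactive indices.

The other ingredients are known. Splitting a compact index set into nearly active and inactive parts is the classical argument associated with Danskin [1], and merging objective and constraints into one family is a standard device. The passage from weak to strict inequalities is taken from [4]. The rescaling is related to the familiar characterization of calmness by the subderivative in the zero direction [5, Section 8.F]. No result from these works is used in the proofs.

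Section 2 proves the necessary condition. For completeness, Section 3 gives the finite-dimensional sufficient condition of [4], by essentially the original argument.

## 2. Higher-Order Necessary Optimality Conditions

Fix a feasible point $x_0$ of (P) and a positive integer $k$. The contingent cone to $C$ at $x_0$ is

$$
K_C(x_0):=\{d\in X\mid \exists\, d_n\to d,\ \exists\, t_n\downarrow0 \text{ with } x_0+t_nd_n\in C\}.
$$

It contains $0$. Put

$$
m:=F(x_0),\qquad Q_0:=\{\alpha\in Q\mid f_\alpha(x_0)=m\},\qquad B_0:=\{\beta\in B\mid g_\beta(x_0)=0\},
$$

and let $\sup\emptyset=-\infty$. The role of derivatives is played by functions $\varphi^{(k)}_\alpha,\psi^{(k)}_\beta:X\to[-\infty,+\infty]$ subject to the following hypotheses.

**Assumption 2.1:**

(a) $\varphi^{(k)}_\alpha(0)=\psi^{(k)}_\beta(0)=0$ for every $\alpha\in Q$ and $\beta\in B$.

(b) The value $m$ is finite. For each $d\in K_C(x_0)$, the quantities $f_\alpha(x_0)$ and $\varphi^{(k)}_\alpha(d)$ are upper semicontinuous (u.s.c.) in $\alpha$, and $g_\beta(x_0)$ and $\psi^{(k)}_\beta(d)$ are u.s.c. in $\beta$.

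(c) The function $d\mapsto\sup_{\alpha\in Q_0}\varphi^{(k)}_\alpha(d)$ is u.s.c. on $K_C(x_0)$.

**Basic Assumption 2.2:** Whenever $d_n\to d$, $t_n\downarrow0$ and $x_0+t_nd_n\in C$,

$$
\varphi^{(k)}_\alpha(d)\ge\liminf_{n\to\infty}\frac{f_\alpha(x_0+t_nd_n)-f_\alpha(x_0)}{t_n^k}\quad\text{uniformly in }\alpha,
$$

$$
\psi^{(k)}_\beta(d)\ge\liminf_{n\to\infty}\frac{g_\beta(x_0+t_nd_n)-g_\beta(x_0)}{t_n^k}\quad\text{uniformly in }\beta.
$$

As in the proof in [4], uniformity means that the bound holds up to any $\varepsilon>0$ along a subsequence independent of the index. We need only the following form of it, which also makes sense for infinite values. For each $r\in\mathbb R$ and $\varepsilon>0$ there is a subsequence along which the first quotient is at most $r+\varepsilon$ for all $\alpha$ with $\varphi^{(k)}_\alpha(d)\le r$. The same is required of the second quotient, possibly along a different subsequence.

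The values $f_\alpha(x_0)=-\infty$ and $g_\beta(x_0)=-\infty$ are allowed. We use only that $u-v\le c$ implies $u\le v+c$ for $v<+\infty$ and $c\in\mathbb R$, which holds however $(-\infty)-(-\infty)$ is defined.

**Regularity Condition 2.3:**

$$
\{d\in K_C(x_0)\mid\psi^{(k)}_\beta(d)\le0\ \ \forall\beta\in B_0\}\subset\operatorname{cl}\{d\in K_C(x_0)\mid\psi^{(k)}_\beta(d)<0\ \ \forall\beta\in B_0\}.
$$

All of these hypotheses are assumed in [4, Theorem 2.4]. We have omitted Assumption 2.1(d) of [4], a uniform condition on $\varphi^{(k)}_\alpha$ and $\psi^{(k)}_\beta$ along sequences tending to $0$, and Regularity Condition 2.3(i) of [4]. We have also weakened continuity in the indices to upper semicontinuity. The next theorem therefore contains theirs.

**Theorem 2.4:** *Let $x_0$ be a local minimizer for (P) at which Assumption 2.1, Basic Assumption 2.2 and Regularity Condition 2.3 hold. Then*

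$$
\sup_{\alpha\in Q_0}\varphi^{(k)}_\alpha(d)\ge0\quad\text{for all } d\in K_C(x_0)\text{ with }\sup_{\beta\in B_0}\psi^{(k)}_\beta(d)\le0. \tag{2.1}
$$

**Proof:** Let $\Gamma$ be the disjoint union of $Q$ and $B$, a compact space. Set

$$
(h_\gamma,\theta_\gamma):=\begin{cases}(f_\gamma-m,\ \varphi^{(k)}_\gamma),&\gamma\in Q,\\ (g_\gamma,\ \psi^{(k)}_\gamma),&\gamma\in B.\end{cases}
$$

Then $h_\gamma(x_0)\le0$, with equality exactly on $Q_0\cup B_0$. For any sequences as in Basic Assumption 2.2, any $r\in\mathbb R$ and any $\varepsilon>0$, all sufficiently large $n$ satisfy

$$
h_\gamma(x_0+t_nd_n)\le h_\gamma(x_0)+(r+\varepsilon)t_n^k\quad\text{for every }\gamma\text{ with }\theta_\gamma(d)\le r. \tag{2.2}
$$

Otherwise (2.2) would fail along a subsequence with the offending indices all in $Q$ or all in $B$, contrary to Basic Assumption 2.2 applied to that subsequence.

Suppose that (2.1) fails for some direction. By Regularity Condition 2.3 and Assumption 2.1(c), a nearby $d\in K_C(x_0)$ satisfies $\theta_\gamma(d)<0$ for all $\gamma\in Q_0\cup B_0$. The function $\gamma\mapsto\min\{\theta_\gamma(d),h_\gamma(x_0)\}$ is then negative on $\Gamma$. It is u.s.c. by Assumption 2.1(b), so it attains its maximum. Hence there is $\varepsilon>0$ such that every $\gamma\in\Gamma$ satisfies

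$$
\theta_\gamma(d)\le-2\varepsilon\qquad\text{or}\qquad h_\gamma(x_0)\le-2\varepsilon.
$$

Choose $d_n\to d$ and $t_n\downarrow0$ with $t_n\le1$ and $x_n:=x_0+t_nd_n\in C$. For large $n$, (2.2) with $r=-2\varepsilon$ gives

$$
h_\gamma(x_n)\le-\varepsilon t_n^k\quad\text{for every }\gamma\text{ with }\theta_\gamma(d)\le-2\varepsilon.
$$

Now apply (2.2) with $r=0$ to the sequences $\sqrt{t_n}\,d_n\to0$ and $\sqrt{t_n}\downarrow0$, which define the same points $x_n$. Since $\theta_\gamma(0)=0$ for all $\gamma$, we obtain for large $n$

$$
h_\gamma(x_n)\le-2\varepsilon+\varepsilon t_n^{k/2}\le-\varepsilon\quad\text{for every }\gamma\text{ with }h_\gamma(x_0)\le-2\varepsilon.
$$

Thus $\sup_{\gamma\in\Gamma}h_\gamma(x_n)\le-\varepsilon t_n^k<0$ for large $n$, so $x_n$ is feasible and $F(x_n)<m$. As $x_n\to x_0$, this contradicts local minimality. ∎

Corollaries 2.5 and 2.6 of [4] are the special cases in which $\varphi^{(k)}_\alpha$ and $\psi^{(k)}_\beta$ are the lower or the upper directional derivatives of order $k$, divided by $k!$. They therefore also hold without the two omitted hypotheses.

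**Remarks:**

(α) The omitted Regularity Condition 2.3(i) of [4] concerns the sets

$$
C(V,W)=\{d\in K_C(x_0)\mid\varphi^{(k)}_\alpha(d)<0\ \ \forall\alpha\in V,\quad\psi^{(k)}_\beta(d)<0\ \ \forall\beta\in W\}
$$

for closed $V\supset Q_0$ and $W\supset B_0$. It requires $0\in\operatorname{cl}C(V,W)$ whenever $C(V,W)\neq\emptyset$. Under the hypotheses of Theorem 2.4 all these sets are empty, by (2.1) and because $\alpha\mapsto\varphi^{(k)}_\alpha(d)$ attains its maximum on the compact set $Q_0$.

(β) Assumption 2.1(a), on which the rescaling rests, cannot be dropped. Take $X=\mathbb R$, $C=[0,1]$, $x_0=0$ and $k=1$. Use one objective $f(x)=-x$ and one constraint with $g(0)=-1$ and $g=1$ elsewhere. With $\varphi^{(1)}(d)=-d$ and $\psi^{(1)}\equiv+\infty$, all the other hypotheses of Theorem 2.4 hold, but (2.1) fails at $d=1$.

(γ) The subsequence in Basic Assumption 2.2 cannot be allowed to depend on the index. Keep $X$, $C$, $x_0$ and $k$ as in (β), and take $g\equiv-1$ and $\psi^{(1)}\equiv0$. For $\alpha\in Q=[0,1]$ let $f_\alpha(\alpha)=0$ and $f_\alpha(x)=-x$ otherwise. For each $\alpha$ the difference quotients converge to $\varphi^{(1)}_\alpha(d):=-d$. However, $F=0$ on $C$, so $x_0$ is a minimizer at which (2.1) fails.

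## 3. Higher-Order Sufficient Optimality Conditions

Now let $X$ be finite-dimensional. We keep the feasible point $x_0$ and the notation $m$, $Q_0$, $B_0$. The hypotheses of Section 2 and the compactness of $Q$ and $B$ are not needed here.

**Definition 3.1:** The point $x_0$ is a *strict local minimizer of order $k$* for (P) if, for some $\sigma>0$, every feasible $x\ne x_0$ sufficiently near $x_0$ satisfies $F(x)>F(x_0)+\sigma\|x-x_0\|^k$.

Let $p$ be a positive integer. Given extended-real-valued functions $\varphi^{(i)}_\alpha$ $(1\le i\le k)$ and $\psi^{(j)}_\beta$ $(1\le j\le p)$ on $X$, put

$$
M(x_0):=\{d\in K_C(x_0)\mid\varphi^{(i)}_\alpha(d)\le0\ \ (\alpha\in Q_0,\ i<k),\quad\psi^{(j)}_\beta(d)\le0\ \ (\beta\in B_0,\ j\le p)\}.
$$

**Basic Assumption 3.2:** Whenever $d_n\to d$, $t_n\downarrow0$ and $x_n:=x_0+t_nd_n\in C$, we have for all $\alpha$, $\beta$, $i\le k$ and $j\le p$

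$$
\varphi^{(i)}_\alpha(d)\le\limsup_{n\to\infty}\frac{f_\alpha(x_n)-f_\alpha(x_0)}{t_n^i},\qquad
\psi^{(j)}_\beta(d)\le\limsup_{n\to\infty}\frac{g_\beta(x_n)-g_\beta(x_0)}{t_n^j}.
$$

**Theorem 3.3** ([4])**:** *Let $X$ be finite-dimensional, let $x_0$ be feasible with $m$ finite, and let Basic Assumption 3.2 hold. If*

$$
\sup_{\alpha\in Q_0}\varphi^{(k)}_\alpha(d)>0\quad\text{for all } d\in M(x_0)\setminus\{0\}, \tag{3.1}
$$

*then $x_0$ is a strict local minimizer of order $k$ for (P).*

We follow [4], except that $\sigma$ tends to zero along the sequence, as in the proof of [2, Theorem 2.3]. This keeps the limiting direction from depending on $\sigma$.

**Proof:** If the conclusion fails, there are $\sigma_n\downarrow0$ and feasible points $x_n\neq x_0$ with $t_n:=\|x_n-x_0\|\downarrow0$ and $F(x_n)\le m+\sigma_nt_n^k$. After passing to a subsequence, $(x_n-x_0)/t_n$ converges to a unit vector $d\in K_C(x_0)$. For $\alpha\in Q_0$ and $\beta\in B_0$,

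$$
f_\alpha(x_n)-f_\alpha(x_0)\le\sigma_nt_n^k,\qquad g_\beta(x_n)-g_\beta(x_0)\le0.
$$

For these indices, Basic Assumption 3.2 gives $\varphi^{(i)}_\alpha(d)\le0$ for all $i\le k$ and $\psi^{(j)}_\beta(d)\le0$ for all $j\le p$. Thus $d$ lies in $M(x_0)\setminus\{0\}$ and violates (3.1). ∎
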